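\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newenvironment{pf}{\noindent\textbf{Proof:}}{\hfill$\Box$\medskip}

\begin{document}

\title{Continuous time mean-variance portfolio selection with nonconvex and nonhomogeneous wealth equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We solve the continuous time mean-variance problem when the excess return and the volatility are deterministic nonlinear functions of time and of the amounts invested. We assume a riskless position, a Sharpe ratio bounded above, and mild continuity and coercivity conditions. We assume no convexity, homogeneity or ellipticity, so fixed fees and discrete position sizes are allowed. Below the target, the HJB equation has a unique solution in a class of functions with log-concave derivative. This solution gives an efficient feedback strategy, in the weak sense, and a formula for the efficient frontier. The minimal variance is strictly convex in the mean. For random coefficients and a deterministic interest rate, the frontier formula and convexity remain true. Finally, we solve explicitly a model with a time-dependent fixed fee in which, for every mean above the riskless one, efficient strategies exist but none is adapted to the stock price.

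\section{Introduction}

In the mean-variance problem of Markowitz \cite{Ma}, an investor fixes the mean of terminal wealth and makes its variance as small as possible. Zhou and Li \cite{ZL} solved the continuous time problem for a linear wealth equation. Taxes, fees and price impact make the equation nonlinear. Ji and Shi \cite{JS} considered one stock with different deterministic risk premia for long and short positions. They found a piecewise quadratic solution of the Hamilton-Jacobi-Bellman (HJB) equation, the efficient strategy and the efficient frontier.

Most related results use positive homogeneity or convexity. Homogeneity leads to Riccati equations. It is used by Ji, Jin and Shi \cite{JJS}, who extend \cite{JS} to several stocks and random coefficients, and in the work on cone constraints \cite{HZ,CS}. Convexity is used for general convex constraints by Labb\'e and Heunis \cite{LH}, and is present in the model of Guan, Shi and Xu \cite{GSX} with different borrowing and saving rates. Two recent papers are closest to ours in method. Miao and Bai \cite{MB} treat a scalar linear-quadratic problem with an interval constraint, and obtain threshold strategies from the monotonicity of risk tolerance. Miao \cite{Mi} treats scalar diffusions with finitely many actions under ellipticity bounds, using smooth approximations of the Bellman equation.

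In this paper the main theorem of \cite{JS} is extended to wealth equations that are neither homogeneous nor convex. There may be any number of stocks, the constraint may be any closed set containing zero, and the coefficients need only be measurable in time. The optimal volatility may jump, and may vanish on whole regions. Under Assumption \ref{ass} we prove the following.

\begin{itemize}
\item Below the target, the value function solves the time-integrated HJB equation at every point, and its risk aversion is monotone in wealth (Theorem \ref{main}).
\item It is efficient to hold, at each instant, the one-period Markowitz portfolio for this risk aversion. The closed-loop equation has a weak solution, and no relaxed control is needed. The minimal variance is given by a formula and is strictly convex in the mean (Theorem \ref{front}).
\item Strategies adapted to the driving Brownian motion give the same infimum (Theorem \ref{random}). They attain it if the volatility of the one-period portfolio is locally Lipschitz in the risk aversion and locally bounded away from zero (Theorem \ref{strong}). With a fixed fee they can fail to attain it at every risky point of the frontier (Theorem \ref{fee}).
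\end{itemize}

Theorem \ref{random} also covers random excess returns and volatilities, but there we obtain only the frontier and not a strategy. So the feedback formula of \cite{JJS} is not a special case of our results. Frictions that depend on wealth, as in \cite{GSX}, are not considered.

That monotone risk aversion passes from the terminal criterion to the value function is known in convex models \cite{BMZ,KZ,MB}. We use this idea as a substitute for ellipticity: it gives compactness, an It\^o formula, and a solution of the closed-loop equation. The switching argument in Theorem \ref{random} is in the spirit of Hobson's coupling proof of convexity of option prices \cite{Ho}. A control problem with a weak but no strong optimizer appears in \cite{WZ}. Our example rests instead on Warren's theorem on sticky Brownian motion \cite{Wa}.

Section 2 states the problem, Section 3 contains the main results, and Section 4 gives three examples.

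\section{Formulation of the problem}

Let $W$ be an $l$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. The market has a bond and $m$ stocks. The vector $\pi_t$ of amounts held in the stocks must lie in a closed set $U\subset\R^m$ with $0\in U$. Wealth satisfies
\begin{equation}\label{wealth}
dX_t=\big(r_tX_t+f(t,\pi_t)\big)dt+g(t,\pi_t)'dW_t,\qquad X_0=x_0 .
\end{equation}

\begin{assumption}\label{ass}
The functions $r$, $f$, $g$ are deterministic and Borel, and $r$ is bounded. There is a constant $L$ such that, for every $t\in[0,T]$:

(i) $f(t,0)=0$ and $g(t,0)=0$;

(ii) $f(t,\cdot)$ is upper semicontinuous, $g(t,\cdot)$ is continuous, and the set $\{\pi\in U:|g(t,\pi)|\le c\}$ is bounded for each $c$;

(iii) $f(t,\pi)\le L|g(t,\pi)|$ for all $\pi\in U$.
\end{assumption}

\begin{definition}
A portfolio $\pi$ is admissible if it is progressively measurable, takes values in $U$, and
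\[
E\Big[\Big(\int_0^T|f(t,\pi_t)|dt\Big)^2+\int_0^T|g(t,\pi_t)|^2dt\Big]<\infty .
\]
The filtered space and $W$ are chosen together with $\pi$. An admissible portfolio is strong if it is progressively measurable for the augmented filtration of $W$.
\end{definition}

For a given level $K$, the problem is
\begin{equation}\label{MV}
\text{minimize }\Var X_T\quad\text{over admissible }\pi\text{ with }EX_T=K .
\end{equation}
A minimizer is called an efficient strategy. Put
\[
D_t=e^{\int_t^Tr_sds},\quad b=Df,\quad \sigma=Dg,\quad
G_t=\int_0^tb(s,\pi_s)ds+\int_0^t\sigma(s,\pi_s)'dW_s .
\]
Then $D_tX_t=D_0x_0+G_t$. We write
\[
k=K-D_0x_0,\qquad \bar k=\int_0^T\sup_{\pi\in U}b(t,\pi)\,dt\in[0,\infty],
\]
and denote the infimum in (\ref{MV}) by $V(k)$. Its graph is the efficient frontier. For $k=0$ the portfolio $\pi=0$ is efficient, and $k>\bar k$ is infeasible. We study $0<k<\bar k$.

The one-period problem with risk aversion $\lambda>0$ is
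\begin{equation}\label{Phi}
\Phi(t,\lambda)=\max_{\pi\in U}\Big\{b(t,\pi)-\frac\lambda2|\sigma(t,\pi)|^2\Big\}.
\end{equation}
The objective is upper semicontinuous and vanishes at $0$. Wherever it is nonnegative,
\begin{equation}\label{size}
|\sigma|\le 2L/\lambda,\qquad 0\le b\le L|\sigma| .
\end{equation}
So the maximum is attained, and $0\le\Phi\le L^2/(2\lambda)$. The function $\Phi(t,\cdot)$ is convex, nonincreasing, and locally Lipschitz uniformly in $t$.

A Borel set with compact sections in a product of Polish spaces has a Borel projection and a Borel selection \cite[Theorem 18.18]{Ke}. Hence $\Phi$ is Borel, and we may fix a Borel maximizer $\hat\pi(t,\lambda)$ such that
\begin{equation}\label{tie}
\hat\pi(t,\lambda)=0\quad\text{whenever }\Phi(t,\lambda)=0 .
\end{equation}
Adding the optimality inequalities for two values of $\lambda$ shows that $|\sigma(t,\hat\pi(t,\lambda))|$ is nonincreasing in $\lambda$. The inequality for the smaller value then shows the same for $b(t,\hat\pi(t,\lambda))$.

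\section{Main results}

If $EX_T=K$, then for every $y\in\R$,
\begin{equation}\label{lagr}
\Var X_T=E(y-G_T)^2-(y-k)^2 .
\end{equation}
We first minimize the right side for fixed $y$, and then choose $y$. With the target $d=D_0x_0+y$, the shortfall $Y_s=d-D_sX_s=y-G_s$ satisfies
\begin{equation}\label{Y}
dY_s=-b(s,\pi_s)ds-\sigma(s,\pi_s)'dW_s .
\end{equation}
The auxiliary problem is
\begin{equation}\label{aux}
\text{minimize }EY_T^2\quad\text{over admissible }\pi\text{ on }[t,T],\text{ given }Y_t=y .
\end{equation}
Its HJB equation is $v_t+\inf_\pi\{-bv_y+\frac12|\sigma|^2v_{yy}\}=0$ with $v(T,y)=y^2$. Where $v_y$ and $v_{yy}$ are positive, this reads $v_t=v_y\Phi(t,v_{yy}/v_y)$.

\begin{definition}
A continuous function $v$ on $[0,T]\times[0,\infty)$ with $v(t,0)=0$ is regular if the following holds on $[0,T]\times(0,\infty)$. The derivative $v_y$ exists and is continuous and positive, $\log v_y(t,\cdot)$ is concave, and its left derivative $\rho(t,\cdot)$ satisfies
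\begin{equation}\label{reg}
C^{-1}\le v_y(t,y)/y\le C,\qquad C^{-1}\le y\rho(t,y)\le C
\end{equation}
for some constant $C$. It is a regular solution if, in addition,
\begin{equation}\label{HJB}
v(t,y)=y^2-\int_t^Tv_y(s,y)\Phi(s,\rho(s,y))\,ds\quad\text{for all }t\in[0,T],\ y>0 .
\end{equation}
\end{definition}

The risk aversion $\rho$ is nonincreasing and left-continuous in $y$, but is allowed to jump. The next two lemmas deal with the jumps. Throughout, $\eta$ is a smooth probability density supported in $(0,1)$.

\begin{lemma}\label{ito}
Let $w$ and $w_y$ be continuous on the product of a time interval and an open interval $J$. Suppose that
\[
w(t,y)-w(s,y)=\int_s^th(u,y)du,\qquad w_y(t,y)-w_y(t,x)=\int_x^yq(t,u)du
\]
for all arguments, where $h$ and $q$ are Borel, locally bounded, and left-continuous in the space variable. Then It\^o's formula holds for $w(t,Y_t)$, with $h,q$ in place of $w_t,w_{yy}$, for every It\^o process $Y$ with values in $J$.
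\end{lemma}

\begin{pf}
By stopping, we may keep $(t,Y_t)$ in a compact set. Let $w^\delta(t,y)=\int w(t,y-\delta u)\eta(u)du$, and define $h^\delta,q^\delta$ in the same way. The space derivatives of $w^\delta$ are jointly continuous. Its time derivative $h^\delta$ is locally Lipschitz in $y$, uniformly in $t$. So It\^o's formula applies to $w^\delta$. Since the average is taken from the left, $h^\delta\to h$ and $w^\delta_{yy}=q^\delta\to q$ at \emph{every} point. Dominated convergence, for ordinary and stochastic integrals, gives the result.
\end{pf}

\begin{lemma}\label{atoms}
Let $Y$ be a continuous semimartingale with $d\langle Y\rangle_t=\alpha_tdt$. Let $N\subset[0,T]\times\R$ be a Borel set whose section at each time is countable. Then $\alpha_tI_N(t,Y_t)=0$, $dt\otimes dP$-a.e.
\end{lemma}

\begin{pf}
Take an independent copy $(\tilde Y,\tilde\alpha)$ on the product space. The occupation formula for $Y-\tilde Y$ gives $\int_0^TI_{\{Y_t=\tilde Y_t\}}(\alpha_t+\tilde\alpha_t)dt=0$. Hence $\sum_xP(Y_t=x,\alpha_t>0)^2=0$ for a.e.\ $t$.
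\end{pf}

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold.

(i) Equation (\ref{HJB}) has exactly one regular solution $v$. For $y\ge0$, $v(t,y)$ is the infimum in (\ref{aux}), both over admissible and over strong portfolios.

(ii) Let $y>0$. An admissible portfolio is optimal for (\ref{aux}) if and only if $Y$ stays positive and $\pi_s$ attains the maximum in (\ref{Phi}) at $(s,\rho(s,Y_s))$, $ds\otimes dP$-a.e.

(iii) Define
\begin{equation}\label{fb}
\pi^*(s,y)=\hat\pi(s,\rho(s,y))\ \text{ for }y>0,\qquad \pi^*(s,y)=0\ \text{ for }y\le0 .
\end{equation}
For every initial pair $(t,y)$ with $y>0$, equation (\ref{Y}) with $\pi_s=\pi^*(s,Y_s)$ has a weak solution, and every weak solution is optimal.
\end{theorem}

\begin{pf}
\emph{Step 1. Smooth equations.} Put $\Phi(t,\cdot)=\Phi(0,\cdot)$ for $t<0$. For $n\ge3$ let
\[
\Phi^n(t,\lambda)=\frac1{n\lambda}+\iint\Phi\Big(t-\frac sn,\lambda+\frac un\Big)\eta(s)\eta(u)\,ds\,du .
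\]
This function is smooth, $\Phi^n_\lambda<0$, and $0<\lambda\Phi^n\le\kappa:=1+L^2/2$. Apply Lebesgue's differentiation theorem for rational $\lambda$ and use the uniform local Lipschitz bound. It follows that $\Phi^n(t,\cdot)\to\Phi(t,\cdot)$ locally uniformly for a.e.\ $t$.

Choose a smooth nonincreasing $\psi^n:\R\to[1/n,n]$, constant near $\pm\infty$, with $\psi^n(y)=1/y$ on $[2/n,n/2]$ and $\psi^n(y)\ge1/y$ for $y\ge n/2$. On $[0,T]\times\R$ consider
\begin{equation}\label{rho}
\rho^n_t=[\Phi^n(t,\rho^n)]_{yy}+[\rho^n\Phi^n(t,\rho^n)]_y,\qquad\rho^n(T,\cdot)=\psi^n .
\end{equation}
Reverse time and modify the two nonlinearities outside $[1/(2n),2n]$. We obtain an equation $\rho_\tau=(A(\tau,\rho)\rho_y+B(\tau,\rho))_y$, where $A,B$ and the initial value are bounded with all their derivatives, and $\inf A>0$. Such a Cauchy problem has a smooth solution with $\rho,\rho_\tau,\rho_y,\rho_{yy}$ bounded (\cite[Chapter V, Theorem 8.1]{LSU} and linear regularity theory). The maximum principle gives $1/n\le\rho^n\le n$, so the modification has no effect. The bounded function $\rho^n_y$ solves a homogeneous linear parabolic equation with bounded coefficients. Hence $\rho^n_y\le0$.

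By (\ref{rho}) there is a positive function $p^n$ with
\[
(\log p^n)_y=\rho^n,\quad(\log p^n)_t=[\Phi^n(t,\rho^n)]_y+\rho^n\Phi^n(t,\rho^n),\quad p^n(T,1)=2 .
\]
Since $\rho^n\ge1/n$, it decays exponentially as $y\to-\infty$ and grows exponentially as $y\to\infty$, uniformly in $t$. Put $v^n(t,y)=\int_{-\infty}^yp^n(t,x)dx$. Integrating $p^n_t=[p^n\Phi^n(t,\rho^n)]_y$ gives
\begin{equation}\label{vn}
v^n_t=p^n\Phi^n(t,\rho^n)>0 .
\end{equation}

\emph{Step 2. Uniform bounds.} We have $p^n(T,y)\ge2y$ for $y\ge2/n$, with equality on $[2/n,n/2]$. Also $0<v^n(T,2/n)\le8/n^2$, because $\psi^n\ge n/2$ to the left of $2/n$. Therefore
\[
v^n(T,y)+4/n^2\ge(y^+)^2\ \text{ on }\R,\qquad v^n(t,y)\le y^2+4/n^2\ \text{ on }[2/n,n/2].
\]
Let $\varphi=e^{-3\kappa(T-t)}(y^+)^2$. We claim that $v^n+4/n^2\ge\varphi$. Otherwise, by the exponential growth of $v^n$, the difference has a negative minimum at a point with $t<T$ and $y>0$. At this point $v^n_t\ge3\kappa\varphi$, $p^n=\varphi_y$ and $\rho^n\ge\varphi_{yy}/\varphi_y=1/y$. But then (\ref{vn}) gives $v^n_t\le\kappa y\varphi_y=2\kappa\varphi$, a contradiction.

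Put $c=\frac12e^{-3\kappa T}$ and $M=32/c$. The following bounds hold on any compact subset of $[0,T]\times(0,\infty)$ once $n$ is large. First, $cy^2\le v^n\le2y^2$. Next, $v^n$ is convex in $y$, and its chords over $[\sqrt c\,y/2,y]$ and $[y,2y]$ give
\begin{equation}\label{pn}
cy/2\le p^n(t,y)\le8y .
\end{equation}
Thus $p^n(t,My)\ge2p^n(t,y)$ and $p^n(t,y)\le Mp^n(t,y/2)$. Since $\rho^n=(\log p^n)_y$ is nonincreasing,
\begin{equation}\label{rn}
\frac{\log2}{My}\le\rho^n(t,y)\le\frac{2\log M}y .
\end{equation}

\emph{Step 3. The limit.} By (\ref{vn})--(\ref{rn}), the derivatives $v^n_t,v^n_y,v^n_{yy}$ are locally bounded on $[0,T]\times(0,\infty)$, uniformly in $n$. Along a subsequence, $v^n\to v$ and $p^n\to v_y$ locally uniformly. The limit $\log v_y(t,\cdot)$ is concave. For each $t$, $\rho^n(t,y)\to\rho(t,y)$ at every continuity point of $\rho(t,\cdot)$, hence outside a countable set. The bounds pass to the limit, so $v$, extended by $v(t,0)=0$, is regular.

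Integrate (\ref{vn}) in time. Fubini's theorem and dominated convergence give (\ref{HJB}) for all $t$ and a.e.\ $y$. Both sides of (\ref{HJB}) are left-continuous in $y$, so it holds for every $y>0$.

\emph{Step 4. Verification.} Let $v$ be any regular solution, extended by $0$ for $y<0$. Lemma \ref{ito} applies on $\R$ with $h=v_y\Phi(t,\rho)I_{\{y>0\}}$ and $q=v_y\rho I_{\{y>0\}}$. For an admissible $\pi$ we have $E\sup_sY_s^2<\infty$. By (\ref{reg}) and the Burkholder-Davis-Gundy inequality, the stochastic integral in It\^o's formula is a martingale. Hence
\begin{align}
EY_T^2={}&v(t,y)+E(Y_T^-)^2\nonumber\\
&+E\int_t^TI_{\{Y_s>0\}}v_y\Big[\Phi(s,\rho)-b(s,\pi_s)+\frac\rho2|\sigma(s,\pi_s)|^2\Big]ds,\label{ver}
\end{align}
where $v_y$ and $\rho$ are evaluated at $(s,Y_s)$. The bracket is nonnegative, so $EY_T^2\ge v(t,y)$.

Suppose that $y>0$ and that the bracket vanishes a.e.\ on $\{Y>0\}$. By (\ref{size}) and (\ref{reg}), $|b|+|\sigma|\le C'Y$ a.e.\ up to the first zero of $Y$. Up to that time $Y/y$ is a stochastic exponential with bounded coefficients, so $Y$ never reaches zero. Thus $EY_T^2=v(t,y)$ if and only if the condition in (ii) holds. Any weak solution in (iii) satisfies this condition, and is admissible by linear growth.

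\emph{Step 5. The closed-loop equation.} We keep the same $v$ and take $t=0$ to simplify notation. Put
\[
a(s,y)=|\sigma(s,\pi^*(s,y))|^2,\qquad\beta(s,y)=b(s,\pi^*(s,y)).
\]
Both functions are nondecreasing in $y$, with $\sqrt a\le C'y^+$ and $0\le\beta\le L\sqrt a$. Write $a_\pm,\beta_\pm$ for their one-sided limits in $y$.

Define strong portfolios recursively by $\pi^n_s=\pi^*(s,Y^n_{\lfloor ns\rfloor/n})$, where $Y^n$ solves (\ref{Y}) with $Y^n_0=y$. Let
\[
A^n=\int_0^\cdot|\sigma(s,\pi^n_s)|^2ds,\qquad B^n=\int_0^\cdot b(s,\pi^n_s)ds .
\]
By linear growth, every moment of $\sup_s|Y^n_s|$ is bounded in $n$. By Kolmogorov's criterion, $(Y^n,A^n,B^n)$ is tight. Passing to a subsequence and a Skorokhod representation, we may assume uniform a.s.\ convergence to a limit $(Y,A,B)$. By uniform integrability, $\mathcal M=y-B-Y$ and $\mathcal M^2-A$ are martingales in the filtration of $(Y,A,B)$.

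Apply Fatou's lemma and the Cauchy-Schwarz inequality on each time interval. They show that $A$ and $B$ are absolutely continuous and that, a.e.,
\begin{equation}\label{incl}
a_-\le\dot A_s\le a_+,\qquad\beta_-\le\dot B_s\le\beta_+,\qquad0\le\dot B_s\le L\dot A_s^{1/2},
\end{equation}
with $a_\pm,\beta_\pm$ evaluated at $(s,Y_s)$.

Let $N=\{a_-<a_+\}\cup\{\beta_-<\beta_+\}$. This Borel set lies in $\{y>0\}$ and has countable sections. Off $N$, (\ref{incl}) gives $\dot A=a$ and $\dot B=\beta$. On $\{(s,Y_s)\in N\}$, Lemma \ref{atoms} gives $\dot A_s=0$ a.e., and then $\dot B_s=0$ and $a_-(s,Y_s)=0$. The last equality implies $\Phi(s,\rho(s,x))=0$ for $0<x<Y_s$. By left continuity, $\Phi(s,\rho(s,Y_s))=0$, so $\pi^*(s,Y_s)=0$ by (\ref{tie}). Hence $\dot A=a$ and $\dot B=\beta$ a.e.\ on this set as well.

Write $\sigma_s=\sigma(s,\pi^*(s,Y_s))$ and $e_s=\sigma_s|\sigma_s|^{-2}I_{\{\sigma_s\ne0\}}$. Take an independent $l$-dimensional Brownian motion $\tilde W$ and set
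\[
dW_s=e_s\,d\mathcal M_s+(\mathrm{Id}-e_s\sigma_s')\,d\tilde W_s .
\]
By L\'evy's theorem $W$ is a Brownian motion, and $\sigma_s'dW_s=d\mathcal M_s$. So $Y$ is a weak solution.

By Step 4, $EY_T^2=v(0,y)$. Moreover $E(Y^n_T)^2\to EY_T^2$, so strong portfolios give the same infimum. Thus every regular solution equals the value function. This proves uniqueness and all remaining assertions.
\end{pf}

We now choose $y$. Put
\begin{equation}\label{mu}
u(y)=v(0,y),\qquad\mu(y)=y-\tfrac12u'(y),\qquad y\ge0 .
\end{equation}
The function
\begin{equation}\label{conc}
u(y)-y^2=-2\int_0^y\mu(x)dx=\inf_\pi\big(EG_T^2-2yEG_T\big)
\end{equation}
is concave. So $\mu$ is continuous and nondecreasing, with $\mu(0)=0$. Take any minimizing sequence at $y>0$, with gains $G^n$. For small $h$ of either sign,
\[
u(y+h)\le E(y-G^n_T)^2+2h(y-EG^n_T)+h^2 .
\]
Letting $n\to\infty$ and then $h\to0$ gives
\begin{equation}\label{mean}
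EG^n_T\to\mu(y).
\end{equation}
Hence $\mu\le\sup_\pi EG_T$. Dividing (\ref{conc}) by $y$ and letting $y\to\infty$ shows that $\mu(\infty)=\sup_\pi EG_T$. This supremum equals $\bar k$. Indeed, the deterministic portfolio $\hat\pi(\cdot,\lambda)$ has $EG_T\ge\int_0^T\Phi(t,\lambda)dt$, which increases to $\bar k$ as $\lambda\downarrow0$.

For $0<k<\bar k$ we can therefore choose $y^*>0$ with $\mu(y^*)=k$. This point maximizes the concave function $u(y)-(y-k)^2$, whose derivative is $2(k-\mu(y))$. By (\ref{mean}), every optimal portfolio at $y^*$ has $EG_T=k$. By (\ref{lagr}), these portfolios are exactly the efficient strategies, and $V(k)=u(y^*)-\frac14u'(y^*)^2$.

Finally, $u'$ is Lipschitz by (\ref{reg}), and $(u-\frac14u'^2)'=u'\mu'$ a.e. For $k_i=\mu(y_i)$ with $k_1<k_2$, this gives
\begin{equation}\label{slope}
V(k_2)-V(k_1)=\int_{y_1}^{y_2}u'\,d\mu .
\end{equation}
Since $u'$ is strictly increasing, the slope of this chord lies strictly between $u'(y_1)$ and $u'(y_2)$. We have proved the following theorem.

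\begin{theorem}\label{front}
Let Assumption \ref{ass} hold and let $0<k<\bar k$. The equation $y-\frac12v_y(0,y)=k$ has a solution $y^*>0$. With $d^*=D_0x_0+y^*$, the feedback
\begin{equation}\label{eff}
\pi_t=\hat\pi\big(t,\rho(t,d^*-D_tX_t)\big)
\end{equation}
has a weak solution, which is efficient and satisfies $D_tX_t<d^*$. Under this feedback, the excess return $f$ and the volatility $|g|$ are nonincreasing functions of current wealth. All efficient strategies are described by Theorem \ref{main}(ii) with $(t,y)=(0,y^*)$. The efficient frontier is
\begin{equation}\label{V}
V(k)=v(0,y^*)-\tfrac14v_y(0,y^*)^2=\max_{y\ge0}\{v(0,y)-(y-k)^2\},
\end{equation}
and $V$ is strictly increasing and strictly convex on $(0,\bar k)$.
\end{theorem}

\begin{remark}\label{neg}
Wealth above the target plays no role in (\ref{MV}). If $(-f,-g)$ also satisfies Assumption \ref{ass}, then Theorem \ref{main} applied to this pair solves (\ref{aux}) for $y<0$.
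\end{remark}

We turn to strong portfolios. The next result needs only part (i) of Assumption \ref{ass}, and allows random coefficients.

\begin{theorem}\label{random}
Let $r$ be deterministic and bounded. Let $f(t,\omega,\pi)$ and $g(t,\omega,\pi)$ vanish at $\pi=0$ and be measurable for the product of the progressive $\sigma$-field of $W$ and the Borel $\sigma$-field of $U$. Over strong portfolios, put
\[
\tilde u(y)=\inf E(y-G_T)^2,\qquad\tilde k=\sup EG_T .
\]
Then $\tilde u$ is convex on $\R$ and has a Lipschitz derivative. For $0<k<\tilde k$, the infimum in (\ref{MV}) over strong portfolios is
\[
\tilde V(k):=\max_{y\ge0}\{\tilde u(y)-(y-k)^2\},
\]
and $\tilde V$ is convex and nondecreasing. Under Assumption \ref{ass}, $\tilde k=\bar k$ and $\tilde V=V$.
\end{theorem}

\begin{pf}
Let $h>0$. Let $Y^1,Y^2$ be the shortfalls of two strong portfolios $\pi^1,\pi^2$, started at $y-h$ and $y+h$. Let $\tau$ be the first time at which $Y^2-Y^1=h$. Start two new investors at $y$. One follows $\pi^1$ until $\tau$ and $\pi^2$ afterwards, and the other does the opposite.

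If $\tau\le T$, their terminal shortfalls are $Y^2_T$ and $Y^1_T$. Otherwise they are $Y^1_T+h$ and $Y^2_T-h$. In that case $Y^2_T-Y^1_T>h$ by continuity, so
\[
(Y^1_T+h)^2+(Y^2_T-h)^2\le(Y^1_T)^2+(Y^2_T)^2 .
\]
Hence $2\tilde u(y)\le\tilde u(y-h)+\tilde u(y+h)$. As in (\ref{conc}), $\tilde u(y)-y^2$ is finite and concave, hence continuous. It follows that $\tilde u$ is convex and that $\tilde u'$ exists and is $2$-Lipschitz. Also $\tilde u'(0)=0$, since $\tilde u\ge0=\tilde u(0)$.

Define $\mu$ by (\ref{mu}) with $\tilde u$ in place of $u$. The derivation of (\ref{mean}) is unchanged, and $\mu(\infty)=\tilde k$. The maximum defining $\tilde V(k)$ is attained where $\mu(y)=k$, and (\ref{slope}) holds for $\tilde V$. So $\tilde V$ is convex, nondecreasing and continuous on $(0,\tilde k)$. By (\ref{lagr}) it is a lower bound for the variance.

It remains to meet the constraint exactly. Fix $k_1\in(k,\tilde k)$. By (\ref{mean}) there are strong portfolios $\pi^n$ with $EG^n_T\to k_1$ and $\Var G^n_T\to\tilde V(k_1)$. For large $n$ and small $\delta>0$, the variable $\Gamma=G^n_T-G^n_\delta$ has mean greater than $k$. By the intermediate value theorem, $E[\Gamma I_{\{W^1_\delta\le x\}}]=k$ for some $x$. The strong portfolio $\pi^n_tI_{\{t>\delta,\,W^1_\delta\le x\}}$ is then feasible, with variance at most $E\Gamma^2-k^2$. Let $\delta\to0$, then $n\to\infty$, then $k_1\downarrow k$.

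The last assertion follows from Theorem \ref{main}(i).
\end{pf}

\begin{theorem}\label{strong}
Let Assumption \ref{ass} hold. Suppose that on each compact subset of $(0,\infty)$ the map $\lambda\mapsto\sigma(t,\hat\pi(t,\lambda))$ is Lipschitz and bounded away from zero, uniformly in $t$. Then the closed-loop equation of Theorem \ref{main}(iii) has a pathwise unique strong solution. In particular, the efficient strategy (\ref{eff}) is strong.
\end{theorem}

\begin{pf}
The number $-\frac12|\sigma(t,\hat\pi(t,\lambda))|^2$ is a subgradient of $\Phi(t,\cdot)$ at $\lambda$. So on compact sets $-\Phi^n_\lambda$ is bounded above and away from zero, uniformly in $n$ and $t$.

Let $J$ be an open interval with compact closure in $(0,\infty)$. Let $\chi\in C_c^\infty(0,\infty)$ equal $1$ on $J$. Multiplying (\ref{rho}) by $\rho^n\chi^2$ and integrating gives
\[
\frac12\Big[\int(\rho^n\chi)^2dy\Big]_{t=0}^{t=T}
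=-\iint(\Phi^n_\lambda\rho^n_y+\rho^n\Phi^n)(\rho^n_y\chi^2+2\rho^n\chi\chi_y)\,dy\,dt .
\]
By (\ref{rn}) and monotonicity, $\rho^n$ and $\int|\rho^n_y|dy$ are uniformly bounded on the support of $\chi$. So every term other than the one containing $(\rho^n_y)^2$ is bounded in $n$. Hence $\gamma_n(t)=\int_J(\rho^n_y)^2dy$ is bounded in $L^1(0,T)$. By Fatou's lemma, $\gamma=\liminf\gamma_n$ is integrable. The Cauchy-Schwarz inequality gives
\[
|\rho(t,x)-\rho(t,y)|^2\le\gamma(t)|x-y|,\qquad x,y\in J,
\]
first at continuity points, and then everywhere by left continuity.

We finish with Le Gall's local time argument. Let $\Delta$ be the difference of two solutions with the same initial value in $J$ and the same $W$, stopped when either leaves $J$. Then
\[
\int_0^TI_{\{\Delta_s\ne0\}}|\Delta_s|^{-1}d\langle\Delta\rangle_s\le C_J\int_0^T\gamma(s)ds<\infty .
\]
By the occupation formula and the right continuity of local time in the level, the local time of $\Delta$ at $0$ vanishes \cite[Lemma IX.3.3]{RY}. Since $\beta(s,\cdot)$ is nondecreasing, Tanaka's formula gives $E|\Delta_t|\le0$. Both solutions stay positive, so we may let $J$ increase to $(0,\infty)$. Pathwise uniqueness and weak existence give a strong solution by the Yamada-Watanabe theorem.
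\end{pf}

\section{Three examples}

The first example recovers the formulas of \cite{JS}. The other two are neither homogeneous nor convex.

\begin{example}\rm
\textbf{Homogeneous wealth equations.} Let $U\ne\{0\}$ be a closed cone, and let $f,g$ satisfy Assumption \ref{ass} and be positively homogeneous in $\pi$. Put $\theta_t=\sup_{\pi\in U\setminus\{0\}}f(t,\pi)^+/|g(t,\pi)|$, and suppose $\int_0^T\theta_t^2dt>0$. Then $\Phi(t,\lambda)=\theta_t^2/(2\lambda)$, and we may take $\hat\pi(t,\lambda)=\hat\pi(t,1)/\lambda$. Substitution in (\ref{HJB}) and (\ref{V}) gives
\[
v(t,y)=e^{-\int_t^T\theta_s^2ds}y^2,\qquad\pi^*(t,y)=y\hat\pi(t,1),\qquad V(k)=\frac{k^2}{e^{\int_0^T\theta_s^2ds}-1}.
\]
The model of \cite{JS} has $U=\R$, $g=\nu_t\pi$ and $f=\nu_t(\underline\theta_t\pi^+-\bar\theta_t\pi^-)$, with $\underline\theta,\bar\theta\ge0$. For positive volatility $\nu$ we get $\theta=\underline\theta$ and $\hat\pi(t,1)=\underline\theta_t/(D_t\nu_t)$. These are the efficient strategy and the frontier of \cite{JS}. Remark \ref{neg} gives the branch of their value function that contains $\bar\theta$.
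\end{example}

\begin{example}\rm
\textbf{A fee with volume discounts.} Let $U=\R$, $g=\nu\pi$ and $f=\alpha\pi-\varepsilon\log(1+|\pi|)$, where $\nu>0$ and $0<\varepsilon<\alpha$. The excess return is strictly convex for long positions. With $j=\lambda D_t\nu^2$, the unique maximizer in (\ref{Phi}) is
\[
\hat\pi(t,\lambda)=\frac{\alpha-j+\sqrt{(\alpha-j)^2+4j(\alpha-\varepsilon)}}{2j}.
\]
It is positive and smooth in $j$, and $\bar k=\infty$. By Theorems \ref{front} and \ref{strong}, the feedback (\ref{eff}) is a strong efficient strategy for every $k>0$.
\end{example}

\begin{example}\label{exfee}\rm
\textbf{A fixed participation fee.} Let $r=0$, $U=\R$ and $l=1$. The stock price satisfies $dS_t/S_t=dt+dW_t$, so it generates the same filtration as $W$. The investor pays a fee at rate $c_t$ while holding the stock:
\[
dX_t=(\pi_t-c_tI_{\{\pi_t\ne0\}})dt+\pi_tdW_t .
\]
We choose a fee for which the solution is explicit. For a standard Brownian motion $B$ and $\tau,x\ge0$, put
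\[
F(\tau,x)=E\exp\Big(\max\big\{x+B_\tau+\tau,\ \max_{s\le\tau}(B_s+s)\big\}\Big),\qquad c_t=\tfrac14F(T-t,0).
\]
The fee is continuous, positive and strictly decreasing. Assumption \ref{ass} holds, and $\bar k=\infty$. With $\ell_t=(T-t)/2$, define
\[
R(t,z)=\frac12\begin{cases}e^z,&z\le0,\\ F(2z,0),&0\le z\le\ell_t,\\ F(T-t,z-\ell_t),&z\ge\ell_t,\end{cases}
\qquad H(t,z)=\int_{-\infty}^zR(t,\zeta)d\zeta .
\]
\end{example}

We shall use the following theorem of Warren \cite{Wa}; see also \cite[Theorem 1.1]{HCA}. Suppose that $\vartheta>0$, $B$ is a Brownian motion, and $\xi\ge0$ solves $d\xi=I_{\{\xi>0\}}dB+\vartheta I_{\{\xi=0\}}dt$ with $\xi_0=0$. Then for $h>0$,
\begin{equation}\label{warren}
P(\xi_h=0\mid B_s,\ s\le h)=\exp\big(-2\vartheta(B_h-\min_{s\le h}B_s)\big).
\end{equation}
This also applies to a solution given only on $[0,h]$, since it can be continued on an enlarged space.

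\begin{theorem}\label{fee}
In Example \ref{exfee}, the value function and the optimal feedback are given by
\begin{equation}\label{feev}
v(t,H(t,z))=\int_{-\infty}^ze^\zeta R(t,\zeta)d\zeta,\qquad\pi^*(t,H(t,z))=R(t,z)I_{\{z>\ell_t\}} .
\end{equation}
The efficient frontier is the curve
\[
k=H(0,z)-\tfrac12e^z,\qquad V=\int_{-\infty}^ze^\zeta R(0,\zeta)d\zeta-\tfrac14e^{2z},\qquad z>0 .
\]
For every $K>x_0$ an efficient strategy exists, but the infimum in (\ref{MV}) over strong portfolios is not attained.
\end{theorem}

\begin{pf}
\emph{Step 1. The value function.} By Skorokhod's formula and time reversal, the exponent in the definition of $F$ has the law of a reflected Brownian motion with unit drift, started at $x$, at time $\tau$. So $F$ is continuous, is smooth for $\tau>0$, and satisfies there
\[
F_\tau=\tfrac12F_{xx}+F_x,\qquad F_x(\tau,0)=0 .
\]
By its definition, $F$ is strictly increasing in $x$, $F(\cdot,0)$ is strictly increasing, and $e^x\le F\le Ce^x$ for $\tau\le T$.

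It follows that $R$ is continuous, strictly increasing in $z$, and bounded above and below by positive multiples of $e^z$. Also $R(t,\ell_t)=2c_t$. For $t<T$ we have $R_t=0$ on $\{z<\ell_t\}$, and
\begin{equation}\label{R}
R_t=-\tfrac12(R_{zz}+R_z)\ \text{ on }\{z>\ell_t\},\qquad R_z(t,\ell_t+)=0 .
\end{equation}
Define $v$ by (\ref{feev}). At $y=H(t,z)$ we have $v_y=e^z$ and $\rho=1/R$. Hence $v$ is regular, and $v(T,y)=y^2$. Integrating (\ref{R}) gives
\[
H_t=-\tfrac12(R_z+R-2c_t)I_{\{z>\ell_t\}},\qquad\frac{d}{dt}\,v(t,H(t,z))=-\tfrac12e^zR_zI_{\{z>\ell_t\}} .
\]
Therefore $v_t=e^z(R/2-c_t)^+$. Since $\Phi(t,\lambda)=(1/(2\lambda)-c_t)^+$, this is (\ref{HJB}).

For $\lambda=1/R(t,z)$, the only maximizer in (\ref{Phi}) is $R$ if $z>\ell_t$, and $0$ if $z<\ell_t$. If $z=\ell_t$, the maximizers are $0$ and $R$. Theorems \ref{main} and \ref{front} now give the formulas and the existence of efficient strategies. Note that $v(0,y)=y^2$ for $y\le H(0,0)=1/2$, so $k>0$ forces $y^*>1/2$.

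\emph{Step 2. The efficient dynamics.} Let $\pi$ be any efficient strategy for some $k>0$. Put $w=\log v_y$, which is the inverse of $H(t,\cdot)$, and let $Z_t=w(t,Y_t)$. Then $Z_0>0$. By Lemma \ref{atoms}, $\pi_t=0$ a.e.\ on $\{Y_t=H(t,\ell_t)\}$. Together with Theorem \ref{main}(ii), this gives
\[
\pi_t=R(t,Z_t)I_{\{Z_t>\ell_t\}}\quad\text{a.e.}
\]
So $Y$ is constant while it lies below the continuous decreasing curve $H(t,\ell_t)$. Hence $Y_t\ge\min\{y^*,H(t,\ell_t)\}>1/2$ for $t<T$.

On $[0,T)\times(1/2,\infty)$, the derivatives $w_t=-H_t/R$ and $w_y=1/R$ are continuous. The left derivative $w_{yy}=-R_z/R^3$ is locally bounded and left-continuous. Thus Lemma \ref{ito} applies. On $\{Z_t\le\ell_t\}$ all terms in It\^o's formula vanish. On $\{Z_t>\ell_t\}$ the diffusion coefficient of $Z$ is $-1$, and its drift is
\[
\frac{R_z+R-2c_t}{2R}-\frac{R-c_t}R-\frac{R_z}{2R}=-\frac12 .
\]
Consequently $\xi_t=Z_t-\ell_t$ satisfies
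\begin{equation}\label{sticky}
d\xi_t=-I_{\{\xi_t>0\}}dW_t+\tfrac12I_{\{\xi_t\le0\}}dt,\qquad t<T .
\end{equation}

\emph{Step 3. No efficient strategy is strong.} Let $\tau$ be the first zero of $\xi$. If $\xi_0\le0$, then $\tau=T-2Z_0<T$. If $\xi_0>0$, then $\tau$ is the first time at which $W$ reaches $\xi_0$. In both cases there is $h>0$ such that $\Omega_0=\{\tau<T-h\}$ has positive probability. By (\ref{sticky}), $\xi\ge0$ after $\tau$.

Put $B_s=W_\tau-W_{\tau+s}$. Apply (\ref{warren}) with $\vartheta=1/2$ under $P(\,\cdot\mid A)$, for each non-null $A\in\mathcal F_\tau$ contained in $\Omega_0$. We obtain
\[
P(\xi_{\tau+h}=0\mid\mathcal F_\tau,\ B_s,\ s\le h)=\exp\big(-(B_h-\min_{s\le h}B_s)\big)\in(0,1)
\]
a.s.\ on $\Omega_0$. If $\pi$ were strong, $\xi_{\tau+h}$ would be determined by $\mathcal F_\tau$ and $(B_s)_{s\le h}$, and this probability would be $0$ or $1$. So no efficient strategy is strong. By Theorem \ref{random}, a minimizer among strong portfolios would be efficient. Hence there is none.
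\end{pf}

\begin{remark}
In Example \ref{exfee}, $V(k)=\int_{1/2}^{y^*}u'\,d\mu$ and $u'(1/2)=1$. So $V(k)\ge k$ and $V(0+)=0$, and $\sqrt V$ is not convex. Thus the convexity in Theorem \ref{front} does not extend from the variance to the standard deviation.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BMZ} B. Bian, S. Miao and H. Zheng, Smooth value functions for a class of nonsmooth utility maximization problems, arXiv:1005.3956.
\bibitem{CS} C. Czichowsky and M. Schweizer, Cone-constrained continuous-time Markowitz problems, Ann. Appl. Probab. 23 (2013).
\bibitem{GSX} C. Guan, X. Shi and Z. Q. Xu, Continuous-time Markowitz's mean-variance model under different borrowing and saving rates, arXiv:2201.00914.
\bibitem{HCA} H. Hajri, M. Caglar and M. Arnaudon, Application of stochastic flows to the sticky Brownian motion equation, Electron. Commun. Probab. 22 (2017), no. 3.
\bibitem{Ho} D. Hobson, Volatility misspecification, option pricing and superreplication via coupling, Ann. Appl. Probab. 8 (1998).
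\bibitem{HZ} Y. Hu and X. Y. Zhou, Constrained stochastic LQ control with random coefficients, and application to portfolio selection, SIAM J. Control Optim. 44 (2005).
\bibitem{JJS} S. Ji, H. Jin and X. Shi, Mean-variance portfolio selection with non-linear wealth dynamics and random coefficients, ESAIM Control Optim. Calc. Var. 30 (2024), no. 45.
\bibitem{JS} S. Ji and X. Shi, Explicit solutions for continuous time mean-variance portfolio selection with nonlinear wealth equations, arXiv:1606.05488.
\bibitem{KZ} S. K\"allblad and T. Zariphopoulou, On the Black's equation for the risk tolerance function, arXiv:1705.07472.
\bibitem{Ke} A. S. Kechris, Classical Descriptive Set Theory, Springer, 1995.
\bibitem{LH} C. Labb\'e and A. J. Heunis, Convex duality in constrained mean-variance portfolio optimization, Adv. Appl. Probab. 39 (2007).
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, Linear and Quasi-linear Equations of Parabolic Type, Amer. Math. Soc., 1968.
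\bibitem{Ma} H. Markowitz, Portfolio selection, J. Finance 7 (1952).
\bibitem{Mi} L. Miao, Optimal control of scalar diffusions with finite action sets, arXiv:2610.37344.
\bibitem{MB} L. Miao and L. Bai, Stochastic linear-quadratic control with interval constraints, arXiv:2612.12381.
\bibitem{RY} D. Revuz and M. Yor, Continuous Martingales and Brownian Motion, 3rd ed., Springer, 1999.
\bibitem{WZ} H. Wang and J. Zhang, Forward backward SDEs in weak formulation, arXiv:1712.08982.
\bibitem{Wa} J. Warren, Branching processes, the Ray-Knight theorem, and sticky Brownian motion, S\'eminaire de Probabilit\'es 31 (1997), 1--15.
\bibitem{ZL} X. Y. Zhou and D. Li, Continuous-time mean-variance portfolio selection: a stochastic LQ framework, Appl. Math. Optim. 42 (2000).
\end{thebibliography}

\end{document}
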